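\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A One-Tangent Proof of the $f$--Divergence Lower-bound on the Bayesian Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the lower-bound of Vandenbroucque, Esposito and Gastpar on the Bayesian risk in terms of $f$--Divergences. The proof draws one tangent to $f$ and integrates one pointwise inequality. It needs neither data processing, nor Jensen's inequality, nor a duality theorem. The same lines give an estimator-free bound for every admissible $f$, and they show that no such $f$ improves on the Hockey-Stick family.
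\end{abstract}

\section{Introduction}
This note is about lower-bounds on the risk of estimating a random parameter. Vandenbroucque, Esposito and Gastpar \cite[Theorem 1]{VEG} bound the expected loss of any estimator from below using two quantities:
\begin{itemize}
\item the $f$--Mutual Information between the parameter and its estimate;
\item the probability that the loss would be small if the two were independent.
\end{itemize}
Their proof quotes a change-of-measure theorem \cite[Theorem 3]{EGI}, which is where the work is done. The shortest proof of that theorem known to us uses the data-processing inequality to reach an implicit constraint on the probability of a small loss. The constraint is then relaxed, inverted, and combined with Markov's inequality.

We start from the other end. The bound is stated through a generalized inverse, that is, an infimum over certain points $t$. We fix one such point and draw the tangent to $f$ there. Integrating the tangent inequality gives the bound, already solved for the risk. We prove the theorem in full, with no assumption of smoothness, strict convexity or absolute continuity.

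\section{Background and definitions}
\begin{definition}
Call $f:[0,\infty)\to\mathbb{R}$ \emph{admissible} if it is convex, non-decreasing and unbounded, with $f(1)=0$. Its generalized inverse is
\begin{equation}
f^{-1}(y)=\inf\{t\ge 0: f(t)>y\},\qquad \inf\emptyset=\infty .
\end{equation}
\end{definition}
These are the hypotheses of \cite[Theorem 1]{VEG}: unboundedness is what it means for $f^{-1}$ to exist. The Legendre-Fenchel transform appears in that theorem only through the number
\begin{equation}\label{eq:fstar}
f^\star(0)=\sup_{z\ge0}\,(-f(z))=-f(0)\ge 0 .
\end{equation}

The proof uses a single fact about convexity. A convex $g:[0,\infty)\to\mathbb{R}$ has a \emph{tangent} (a supporting line) at every $t>0$: there is a real $s$ with $g(z)\ge g(t)+s(z-t)$ for all $z\ge0$. Indeed, the chord slope $(g(z)-g(t))/(z-t)$ is non-decreasing in $z$, so one can take for $s$ its supremum over $z<t$.

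\subsection{$f$--Divergences}
\begin{definition}
If the probability measures $\Pm,\Q$ have densities $p,q$ with respect to a measure $\mu$, then
\begin{equation}
D_f(\Pm\|\Q)=\int q\,f(p/q)\,d\mu .
\end{equation}
For random variables $X,Y$ we write $I_f(X,Y)=D_f(\Pm_{XY}\|\Pm_X\Pm_Y)$.
\end{definition}
As usual, at $q=0$ the expression $qf(p/q)$ stands for its limit as $q\downarrow0$, possibly $+\infty$. Hence the pointwise inequalities below, once checked for $q>0$, also hold for $q=0$.

For $\gamma\ge0$, the Hockey-Stick information is
\begin{equation}
E_\gamma(X,Y)=\int (p-\gamma q)_+\,d\mu,
\end{equation}
where $p,q$ are densities of $\Pm_{XY}$ and $\Pm_X\Pm_Y$, and $u_+=\max\{u,0\}$.

\subsection{Problem Setting}\label{sec:setting}
A parameter $W\sim\Pm_W$ generates an observation $X$, from which an estimate $\hat W=\phi(X)$ is computed. For a measurable loss $\ell\ge0$, the Bayesian risk is $R=\inf_\phi\E[\ell(W,\phi(X))]$. The small-ball probabilities at radius $\rho>0$ are
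\begin{align}
L_W(\hat W,\rho)&=\Pm_W\Pm_{\hat W}\big(\ell(W,\hat W)\le\rho\big),\\
L_W(\rho)&=\sup_{\hat w}\Pm_W\big(\ell(W,\hat w)\le\rho\big).
\end{align}
The bounds divide by these numbers, so we take them to be positive. Remark~\ref{rem:general} covers the value zero.

\subsection{Related Works}
Small-ball bounds on the Bayesian risk were given for Mutual Information in \cite{XR}, for $f$-informativity in \cite{CGZ}, and for $E_\gamma$ in \cite{AAC}.

The closest work is that of Esposito, Gastpar and Issa \cite{EGI}, who prove the inequality behind Theorem~\ref{thm:main} in three ways. Their main proof applies data processing to the indicator of an event. Liu, Fan and G\"und\"uz \cite[Eq.~(15)]{LFG} rederive it by the same route, which also underlies the recent Fano-type bounds in \cite{BOS,Esp}. The other two proofs \cite[Appendix E]{EGI} use the variational representation of $D_f$ and Young's inequality. For the duality approach see also \cite{EVG,PG}.

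Our ingredients are classical. A tangent inequality is an instance of the Fenchel-Young inequality. Comparing divergences by comparing their generators pointwise is the functional domination of Sason and Verd\'u \cite{SV}, who use it to bound $E_\gamma$. Guntuboyina \cite{Gun} uses a tangent, after Jensen's inequality, to make an implicit risk bound explicit. What we contribute is the choice of tangent, which makes the other steps of the earlier proofs unnecessary.

\section{The lower bounds}
We begin with the theorem and its proof, and then read two consequences off the proof.

\begin{theorem}[{\cite[Theorem 1]{VEG}}]\label{thm:main}
In the setting of Sec.~\ref{sec:setting}, fix an admissible $f$, a radius $\rho>0$ and an estimator $\hat W$. With $L=L_W(\hat W,\rho)$ and $I=I_f(W,\hat W)$,
\begin{equation}\label{eq:main}
\E[\ell(W,\hat W)]\ge\rho\left(1-L f^{-1}\!\left(\frac{I+(1-L)f^\star(0)}{L}\right)\right).
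\end{equation}
When $f^\star(0)\le0$, this reads
\begin{equation}\label{eq:simple}
\E[\ell(W,\hat W)]\ge\rho\left(1-Lf^{-1}(I/L)\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $p,q$ be densities of $\Pm_{W\hat W}$ and $\Pm_W\Pm_{\hat W}$, and put $g=f-f(0)\ge0$. Take any $t$ such that $f(t)$ exceeds the argument of $f^{-1}$ in \eqref{eq:main}. (If there is none, the bound is $-\infty$.) By \eqref{eq:fstar}, this condition says
\begin{equation}\label{eq:budget}
L\,g(t)>I-f(0)=\int q\,g(p/q)\,d\mu .
\end{equation}
In particular $g(t)>0=g(0)$. So a tangent to $g$ at $t$ has slope $s>0$ and crosses zero at some $\gamma\ge0$:
\begin{equation}\label{eq:tangent}
z\le\gamma+g(z)/s\quad\text{for }z\ge0,\text{ with equality at }z=t .
\end{equation}
Then, pointwise,
\begin{equation}\label{eq:pointwise}
p\,(1-\ell/\rho)\le\gamma\,q\,\ind\{\ell\le\rho\}+q\,g(p/q)/s .
\end{equation}
Indeed, where $\ell\le\rho$, the left side is at most $p$, and we apply \eqref{eq:tangent} to $z=p/q$. Elsewhere, the left side is at most $0$ and the right side is at least $0$. Integrating \eqref{eq:pointwise} and using \eqref{eq:budget} gives
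\begin{equation}\label{eq:end}
1-\E[\ell(W,\hat W)]/\rho\le\gamma L+L\,g(t)/s=Lt .
\end{equation}
The infimum over $t$ yields \eqref{eq:main}. If $f^\star(0)\le0$, then $f^\star(0)=0$ by \eqref{eq:fstar}, and \eqref{eq:main} is \eqref{eq:simple}.
\end{proof}

\begin{remark}[Comparison with the earlier proofs]
Let $A=\{\ell\le\rho\}$, and let $\Pm,\Q$ be the joint and product laws. Written out, the data-processing proof \cite{EGI,LFG} derives Jensen's inequality from tangents and applies it twice, conditionally on $A$ and on $A^c$. It then bounds the $A^c$ term by $f^\star(0)$, solves for $\Pm(A)$, and applies Markov's inequality. Its tangents sit at the unknown ratios $\Pm(A)/\Q(A)$ and $\Pm(A^c)/\Q(A^c)$, which is why its output is implicit. Our tangent sits at the target value $t$. No conditional law or binary divergence is formed, and nothing has to be solved. Markov's inequality is absorbed into the factor $1-\ell/\rho$.

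The proof by Young's inequality \cite[Appendix E]{EGI} carries a free multiplier, minimizes over it, and identifies the minimum with $f^{-1}$ through the biconjugate of $f$. Choosing $t$ first supplies the multiplier, namely $s$, and removes both of these steps.
\end{remark}

\begin{remark}\label{rem:general}
The proof applies verbatim to any two probability measures $\Pm,\Q$ and any function $\ell\ge0$ on their common space, with $I=D_f(\Pm\|\Q)$ and the expectation taken under $\Pm$. Since $\gamma\ge0$, the number $L>0$ only needs to be an \emph{upper bound} on $\Q(\ell\le\rho)$. In particular, if this probability is zero, then \eqref{eq:main} holds for every $L>0$, and hence in the limit $L\downarrow0$.
\end{remark}

To pass from Theorem~\ref{thm:main} to a bound on $R$, the authors of \cite{VEG} use data processing again and check a monotonicity property for each $f$ they consider. Neither step is needed here.

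\begin{corollary}\label{cor:risk}
Fix $\rho>0$ and let $L=L_W(\rho)$. For every admissible $f$ one has $R\ge\rho(1-B_f)$, where
\begin{equation}\label{eq:Bf}
B_f=L f^{-1}\!\left(\frac{I_f(W,X)+(1-L)f^\star(0)}{L}\right).
\end{equation}
\end{corollary}
\begin{proof}
Given $\phi$, use Remark~\ref{rem:general} with $\Pm=\Pm_{WX}$, $\Q=\Pm_W\Pm_X$ and the function $\ell(w,\phi(x))$. By Fubini's theorem, $\Q(\ell\le\rho)\le L_W(\rho)$. The resulting bound does not involve $\phi$.
\end{proof}

The point $\gamma$ at which the tangent crosses zero is the parameter of a Hockey-Stick bound that does at least as well.

\begin{corollary}\label{cor:hockey}
With the notation of Corollary~\ref{cor:risk},
\begin{equation}\label{eq:hockey}
\inf_{f\text{ admissible}}B_f=\inf_{\gamma\ge0}\big(\gamma L+E_\gamma(W,X)\big).
\end{equation}
\end{corollary}
\begin{proof}
Given $f$, take $t,s,\gamma$ as in the proof of Theorem~\ref{thm:main}, applied to $\Pm_{WX}$ and $\Pm_W\Pm_X$. From \eqref{eq:tangent} and $g\ge0$ we get $(z-\gamma)_+\le g(z)/s$. By \eqref{eq:budget},
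\[
\gamma L+E_\gamma(W,X)\le\gamma L+Lg(t)/s=Lt .
\]
Taking the infimum over $t$ shows that $B_f$ is at least the right side of \eqref{eq:hockey}.

Conversely, $f(z)=(z-\gamma)_+-(1-\gamma)_+$ is admissible for each $\gamma\ge0$. For this $f$, condition \eqref{eq:budget} reads $L(t-\gamma)_+>E_\gamma(W,X)$, so $B_f=\gamma L+E_\gamma(W,X)$.
\end{proof}

\begin{remark}
The two-parameter generators $(\beta z-\gamma)_+$ of \cite[Corollary 2]{VEG} give $B_f=(\gamma/\beta)L+E_{\gamma/\beta}(W,X)$. They therefore correspond exactly to the range $\gamma\ge1$ in \eqref{eq:hockey}.

We claim only the short derivations for the two corollaries. A sharper, implicit form of Corollary~\ref{cor:risk} is known \cite{CGZ}, \cite[Corollary 3.2]{Esp}. Corollary~\ref{cor:hockey} is a dual form of the known fact that $f$--Divergence bounds relax the Neyman-Pearson bound \cite{XR,Esp}. The minimization over $\gamma$ in \eqref{eq:hockey} is the one in the Rockafellar-Uryasev formula \cite{RU}.
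\end{remark}

\section{Examples}
We compute the tangent for the Hellinger family, and then specialize to an estimation problem from \cite{VEG}.

\subsection{Hellinger Divergences}
\begin{example}\label{ex:hellinger}
Let $f(z)=(z^\alpha-1)/(\alpha-1)$ with $\alpha>1$, and suppose that $M=1+(\alpha-1)I_f(W,X)$ is finite.
\end{example}
Here $g(z)=z^\alpha/(\alpha-1)$, and \eqref{eq:budget} reads $Lt^\alpha>M$. Corollary~\ref{cor:risk} thus recovers \cite[Corollary 1]{VEG}:
\begin{equation}\label{eq:hellinger}
R\ge\rho\left(1-L^{1-1/\alpha}M^{1/\alpha}\right),\qquad L=L_W(\rho).
\end{equation}
The tangent at $t=(M/L)^{1/\alpha}$ crosses zero at
\begin{equation}\label{eq:gamma}
\gamma=(1-1/\alpha)(M/L)^{1/\alpha}.
\end{equation}
At this $t$ the two sides of \eqref{eq:budget} are equal, which suffices for the computation in Corollary~\ref{cor:hockey}. So the Hockey-Stick bound with parameter \eqref{eq:gamma} is at least as large as \eqref{eq:hellinger}.

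\subsection{Bernoulli Bias Estimation}
\begin{example}
The parameter $W$ is uniform on $[0,1]$, the data $X^n$ are $n\ge1$ independent tosses of a coin with bias $W$, and $\ell(w,\hat w)=|w-\hat w|$.
\end{example}
Take $\alpha=2$ in Example~\ref{ex:hellinger}. Then $L_W(\rho)=2\rho$ for $\rho\le1/2$, and by \cite[Lemma 1]{VEG} the constant $M$ equals
\begin{equation}
M_n=\frac{n+1}{2n+1}\cdot\frac{4^n}{\binom{2n}{n}} .
\end{equation}
The best radius in \eqref{eq:hellinger} is $\rho=2/(9M_n)$, which gives the bound $R\ge2/(27M_n)$ of \cite{VEG}. At this radius, \eqref{eq:gamma} gives $\gamma=3M_n/4$. Since $M_1=4/3$ and $M_{n+1}/M_n=(2n+4)/(2n+3)$, we have $\gamma\ge1$, within the range used in \cite{VEG}. Hence the optimized Hockey-Stick bound is at least as large as the $\chi^2$ bound for every $n$. This ordering was observed numerically in \cite{VEG}.

\end{document}
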